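\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\Und}{\mathrm{Und}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\pf}{\mathrm{pf}}
\newcommand{\ed}[1]{\xrightarrow{#1}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Sfive}{\texttt{S5}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\texorpdfstring{Least Knowledge vs. Last Word\\\sf\large What One Must Know to Keep an Argument Undefeated}{Least Knowledge vs. Last Word}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Least Knowledge vs. Last Word}
\institute{}
\maketitle

\begin{abstract}
We determine how much an agent must know in order to hold out in a debate. There are finitely many propositions and finitely many (at least two) agents, attacks between arguments depend on the facts, and no agent attacks her own arguments. Such a debate can be evaluated by Dung's semantics in any multi-agent \Sfive{} model, and we order states of knowledge by the arguments they keep undefeated. We prove that every argument of a finite debate that is undefeated somewhere has a least such state, and that this state lies in a finite model. Conversely, every finite state is the least state of some finite debate. Moreover, finite debates capture every condition that has the form ``at least this much knowledge'' and is definable in monadic second-order logic over models of all cardinalities. Although least states can be exponentially large, entailment between arguments is decidable in time polynomial in the numbers of arguments and valuations. Finally, for an argument of a finite debate, either quadratically many orders of knowledge decide grounded acceptance, or no ordinal bounds the number of rounds needed to establish it.
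\end{abstract}

\section{Introduction}\label{sec.int}

Thermodynamics attaches to a task the least amount of work that accomplishes it, and Szilard's analysis of Maxwell's demon shows that knowledge can pay for such work \cite{Szilard29}. A debate is also a task that is paid for with knowledge. A speaker who wants to maintain an argument must know something about the facts, something about what her opponents fail to know, and something about what they fail to know about her. Is there a \textit{least} state of knowledge that suffices, and can it be read off the debate?

Argumentation theory \cite{Dung95} has been combined with modal and epistemic logic in several ways \cite{Grossi10,Schwarzentruber12,Proietti21}, including products of doxastic models with attack graphs \cite{Grossi14}. Our starting point is the proposal of Wang and Fujieda \cite{Wang22} that epistemic Kripke models and argument Kripke models form a dual pair. They want to compute the epistemic model from the debate, they suggest that agents play debates on the basis of what they know, and they read the duality as saying that knowledge is power. Their theorem states that a round trip between the two kinds of models preserves, under certain assumptions, knowledge of literals. It does not relate higher-order knowledge to the outcome of a debate, and it does not single out the generated model among all the models that fit.

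We take the slogan literally. One state of knowledge is below another if every argument undefeated in the first is undefeated in the second. For two agents this means, up to bisimilarity, that the speaker has learned and her opponent has forgotten. We assume finitely many agents and propositions, attacks that depend on the facts, and agents who do not attack their own arguments. We then prove the following.
\begin{enumerate}
\item \textit{Duality} (Theorem~\ref{the.dua}). The nonempty conditions under which arguments of finite debates are undefeated are exactly the conditions ``at least the knowledge $C$'' with $C$ finite. They are also exactly the conditions of that form, with $C$ arbitrary, that are definable in monadic second-order logic (MSO) over all \Sfive{} models.
\item \textit{Tractability} (Theorem~\ref{the.pol}). Whether acceptance of one argument implies acceptance of another argument of the same agent, in all \Sfive{} models, is decidable in time polynomial in the numbers of arguments and valuations.
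\item \textit{A gap} (Theorem~\ref{the.gap}). Grounded acceptance in a finite debate either depends on only quadratically many orders of knowledge, or takes arbitrarily long transfinite reasoning.
\end{enumerate}
The first result is an expressive completeness theorem. MSO contains common knowledge and the epistemic $\mu$-calculus, yet whenever it specifies a least state in our order, a finite attack graph specifies the same state. The second should be compared with two-agent \Sfive{}, which is PSPACE-complete, and EXPTIME-complete with common knowledge \cite{Halpern92}.

Minimal knowledge goes back to Halpern and Moses \cite{Halpern85} and is known to be delicate for several agents \cite{Halpern97}. Our order differs from the ones studied there. It is a form of alternating \cite{Alur98} or covariant-contravariant \cite{Aceto11} simulation, and its description by learning and forgetting is a qualitative analogue of P\k{e}ski's theorem on zero-sum games \cite{Peski08}. The closest results to our duality come from concurrency theory. Boudol and Larsen \cite{Boudol92} and Aceto et al.\ \cite{Aceto11} show that a recursion-free formula is represented by a process exactly when it is consistent and prime. Bene\v{s} et al.\ \cite{Benes13} match formulae with greatest fixed points to disjunctive modal transition systems. Section~\ref{sec.k2a} is a characteristic formula construction in this tradition. We go beyond it in two respects. First, our least object must be an \Sfive{} model, where every transition can be traversed backwards, and we obtain it from a version of Dung's admissible sets. Second, our hypothesis is arbitrary MSO definability, so the restriction to greatest fixed points has to be proved.

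Section~\ref{sec.pre} defines debates and the order. Sections~\ref{sec.k2a} and~\ref{sec.a2k} give the two generations, and Section~\ref{sec.exa} illustrates them. Section~\ref{sec.dua} proves the duality theorem, and Section~\ref{sec.dep} the other two theorems. Section~\ref{sec.dis} discusses the assumptions, and Section~\ref{sec.con} concludes.

\section{Preliminaries}\label{sec.pre}

Fix a finite set $P$ of propositions and a finite set $I$ of at least two agents. Let $\Theta$ be the set of valuations, i.e., of subsets of $P$. Structures may have any cardinality unless they are called finite.

By a \textit{graph} we mean a directed graph in which every node $x$ belongs to an agent $\ag(x)\in I$, every edge $x\ed{v}y$ has a label $v\in\Theta$, and the two ends of an edge belong to different agents. Both kinds of Kripke models give graphs.

\begin{definition}[Epistemic Kripke Model]
An epistemic Kripke model $\M=(S,E,F)$ has a nonempty set $S$ of worlds, an equivalence relation $E(i)$ on $S$ for each $i\in I$, and a set $F(p)\subseteq S$ for each $p\in P$. An \emph{$i$-state} is an equivalence class $[s]_i$ of $E(i)$, taken together with $i$ and $\M$. It is \emph{finite} if $\M$ is finite. The states of $\M$ form a graph: $C\ed{v}B$ iff $C$ and $B$ belong to different agents and $C\cap B$ contains a world with valuation $v$.
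\end{definition}
This graph is symmetric. Also, a state containing a world with valuation $v$ has a $v$-edge to some state of each other agent. We use these two facts without mention.

\begin{definition}[Argument Kripke Model]
An argument Kripke model $\N=(\W,A,G)$ has a set $\W$ of arguments, divided into disjoint repertoires $G(i)$ for $i\in I$, and a relation $A(v)\subseteq\W\times\W$ for each $v\in\Theta$ that only relates arguments of different agents. We write $U\ed{v}V$ for $(U,V)\in A(v)$, and read it as ``$V$ attacks $U$ when the facts are $v$''.
\end{definition}
\begin{remark}
As in \cite{Wang22}, arrows point \textit{towards} the attacker. We depart from that paper in three ways. Attacks are indexed by valuations, so that any Boolean issue can be raised. The set $G(i)$ only says whose argument it is, and whether she can uphold it will depend on her knowledge. Finally, $G(i)$ contains no attack. Our generations are accordingly different from those of \cite{Wang22}.
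\end{remark}

\begin{definition}[Debate]
Given $\N$ and a graph $H$, a \emph{position} is a pair $(x,U)$ of a node of $H$ and an argument of the same agent. The position $(y,V)$ \emph{attacks} $(x,U)$ iff $x\ed{v}y$ and $U\ed{v}V$ for some $v$. For a set $X$ of positions, $\Delta(X)$ is the set of positions each of whose attackers is attacked by a member of $X$. We say that $U$ is \emph{grounded} at $x$ if $(x,U)$ is in the least fixed point of $\Delta$, and \emph{undefeated} at $x$ if $(x,U)$ is in the greatest. The class of all states at which $U$ is undefeated is $\Und(U)$.
\end{definition}
Over an epistemic model, an objector points to a world that the speaker cannot exclude and raises an argument that is an attack in that world. He is then challenged in the same way, according to what he would know there. An argument is grounded if its side can force the last word, and undefeated if the other side cannot. A stable extension of this attack relation is a way of speaking in which every agent asserts exactly those of her arguments that she knows to be unattacked by what the others assert.

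The map $\Delta$ is Dung's characteristic function \cite{Dung95}. If $X\subseteq\Delta(X)$, then all members of $X$ are undefeated. Moreover, $\Delta$ is the square of the antitone map that sends $X$ to the set of positions not attacked by $X$, and that map exchanges the two extreme fixed points of $\Delta$. Hence:
\begin{equation}\label{equ.neu}
\begin{array}{l}
\text{a position is grounded iff it has no undefeated attacker;}\\
\text{a position is undefeated iff it has no grounded attacker.}
\end{array}
\end{equation}

\begin{definition}[Power Order]
A relation $Z$ between nodes of graphs is a \emph{comparison} if $x\,Z\,y$ implies that $\ag(x)=\ag(y)$ and that
\[\text{for every }y\ed{v}y'\text{ there is }x\ed{v}x'\text{ with }y'\,Z\,x'.\]
We write $x\preceq y$ if some comparison relates $x$ to $y$, and $x\approx y$ if $x\preceq y\preceq x$. For a node $x$, let $\up x$ be the class of all states $C$ with $x\preceq C$.
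\end{definition}
Note that the sides switch. For states, $C\preceq C'$ says that whatever the agent considers possible in $C'$ she also considers possible in $C$, with an opponent who is at least as powerful.

For an ordinal $\alpha$, let $x\preceq_\alpha y$ mean that $\ag(x)=\ag(y)$ and that for all $\beta<\alpha$ and $y\ed{v}y'$ there is $x\ed{v}x'$ with $y'\preceq_\beta x'$. By induction these are preorders that contain $\preceq$ and decrease with $\alpha$. On any two graphs they stabilize at a comparison. So $\preceq$ is their intersection, and is itself a preorder.

Call a class $X$ of positions, over all graphs, \textit{monotone} if $(x,U)\in X$ and $x\preceq y$ imply $(y,U)\in X$.

\begin{lemma}\label{lem.mon}
If $X$ is monotone, so is $\Delta(X)$. Hence the grounded positions, the undefeated positions, and all stages of the two fixed point iterations are monotone.
\end{lemma}
\begin{proof}
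Let $(x,U)\in\Delta(X)$ and $x\preceq y$, and let $(y',V)$ attack $(y,U)$ through $v$. Choose $x\ed{v}x'$ with $y'\preceq x'$. Then $(x',V)$ attacks $(x,U)$, so some $(x'',W)\in X$ attacks $(x',V)$, say through $w$. Choose $y'\ed{w}y''$ with $x''\preceq y''$. Then $(y'',W)\in X$ attacks $(y',V)$. The second claim follows because unions and intersections preserve monotonicity.\qed
\end{proof}

\section{From Knowledge to the Hardest Argument}\label{sec.k2a}

We first generate the most demanding argument that a given state can uphold. An objection to it is a list of admitted replies, and we allow exactly those objections to which the given state always has a reply. Section~\ref{sec.dua} needs the construction for arbitrary graphs.

\begin{definition}[Generated Argument Kripke Model]
For a graph $H$, the model $H^\sharp$ has an argument $x^\sharp$ of agent $\ag(x)$ for each node $x$. It also has an argument $(j,Q)$ of agent $j$ for each $j\in I$ and each set $Q$ of pairs $(w,z)$, where $w\in\Theta$ and $z$ is a node with $\ag(z)\neq j$. Its edges are:
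\begin{itemize}
\item $(j,Q)\ed{w}z^\sharp$ iff $(w,z)\in Q$.
\item $x^\sharp\ed{v}(j,Q)$ iff $j\neq\ag(x)$ and, for every $j$-node $y$ with $x\ed{v}y$, there is $(w,z)\in Q$ with $y\ed{w}z$.
\end{itemize}
\end{definition}

\begin{proposition}\label{pro.sha}
For every node $x'$ of any graph, $x^\sharp$ is undefeated at $x'$ iff $x\preceq x'$. In particular, $\Und(x^\sharp)=\up x$.
\end{proposition}
\begin{proof}
If $(y,(j,Q))$ attacks $(x,x^\sharp)$, then $y\ed{w}z$ for some $(w,z)\in Q$, and $(z,z^\sharp)$ attacks $(y,(j,Q))$. So all positions $(x,x^\sharp)$ are undefeated, and Lemma~\ref{lem.mon} gives one direction.

For the other, let $Z$ consist of two kinds of pairs. The first are the pairs $(x,x')$ with $x^\sharp$ undefeated at $x'$. The second are the pairs $(y',y)$ of the same agent, with $y$ in $H$, such that for every $y\ed{w}z$ there is $y'\ed{w}z'$ with $z^\sharp$ undefeated at $z'$. Pairs of the second kind satisfy the comparison condition by definition.

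Take $(x,x')$ of the first kind and $x'\ed{v}y'$, and put $j=\ag(y')$. Let $Q$ be the set of all $(w,z)$ with $\ag(z)\neq j$ such that $z^\sharp$ is undefeated at no $w$-successor of $y'$. The position $(y',(j,Q))$ has no undefeated attacker, so it cannot attack $(x',x^\sharp)$. Thus there is no edge $x^\sharp\ed{v}(j,Q)$. Hence some $j$-node $y$ with $x\ed{v}y$ has no edge $y\ed{w}z$ with $(w,z)\in Q$. This says that $y'\,Z\,y$.\qed
\end{proof}

Together with Lemma~\ref{lem.mon}, this justifies the name of the order.
\begin{corollary}
$C\preceq C'$ iff every argument of every argument Kripke model that is undefeated at $C$ is undefeated at $C'$. If $C$ is finite, finite argument Kripke models suffice.
\end{corollary}

For two agents the order also has a purely epistemic description.
\begin{proposition}\label{pro.bla}
Let $I=\{a,b\}$, and let $C,C'$ be $a$-states. Then $C\preceq C'$ iff there are models $\M_1,\M_2$ with the same worlds and valuation, and a world $s$, such that $E_2(a)\subseteq E_1(a)$, $E_1(b)\subseteq E_2(b)$, $(\M_1,s)$ is bisimilar to a world of $C$, and $(\M_2,s)$ is bisimilar to a world of $C'$.
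\end{proposition}
\begin{proof}
Bisimilar worlds have $\approx$-equivalent states. Given $\M_1,\M_2$, the pairs $([t]^1_a,[t]^2_a)$ and $([t]^2_b,[t]^1_b)$ form a comparison. This proves one direction.

Conversely, let $C\preceq C'$ be states of $\M$ and $\M'$, with disjoint sets of worlds $S$ and $S'$. Let $Z$ be the set of pairs $(t,t')\in S\times S'$ with equal valuations, $[t]_a\preceq[t']_a$ and $[t']_b\preceq[t]_b$. By the comparison condition, $Z$ contains some $s\in C\times C'$. For the same reason, if $(t,t')\in Z$, then every $u'\in[t']_a$ has a $Z$-partner in $[t]_a$, and every $u\in[t]_b$ has a $Z$-partner in $[t']_b$.

Make $Z$ a model with the componentwise relations, and form the disjoint union of $Z$, $\M$ and $\M'$. Let $\pi:Z\cup S\to S$ and $\pi':Z\cup S'\to S'$ be the projections on $Z$ and the identity elsewhere. Obtain $\M_1$ from the union by $a$-relating any two worlds whose $\pi$-images are $a$-related. Obtain $\M_2$ from the union by $b$-relating any two worlds whose $\pi'$-images are $b$-related. The two inclusions are clear. On the generated submodel $Z\cup S$ of $\M_1$, the map $\pi$ is a bounded morphism: the back condition holds for $a$ because of the copy of $S$, and for $b$ because of the partners above. Symmetrically, $\pi'$ is a bounded morphism on the generated submodel $Z\cup S'$ of $\M_2$.\qed
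\end{proof}

\section{From an Argument to the Least Knowledge}\label{sec.a2k}

In the other direction we must make the speaker as ignorant, and her opponents as well informed, as the argument allows. The difficulty is symmetry. A world that is added to keep an opponent in doubt also enters a state of the speaker, where it may expose her to new attacks. The opponents' states must therefore be closed under defence.

From now on, let $\N$ contain for each agent $k$ a \textit{blank} argument $0_k$ with no incident edges. Adding these changes nothing else, and they are grounded everywhere.

\begin{definition}[Admissibility]
A \emph{case} is a pair $(v,U)\in\Theta\times\W$. The case $(w,W)$ \emph{answers} $V$ if $V\ed{w}W$. For a set $D$ of cases and an agent $j$:
\begin{itemize}
\item $\delta(D)$ is the set of cases $(v,U)$ such that every $V$ with $U\ed{v}V$ has an answer in $D$.
\item $\delta_j(D)$ is the set of cases $(v,U)$ with $\ag(U)\neq j$ such that every $V\in G(j)$ with $U\ed{v}V$ has an answer in $D$.
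\end{itemize}
Let $\Lambda$ be the greatest fixed point of $\delta$. Call $D$ \emph{$j$-admissible} if $D\subseteq\Lambda\cap\delta_j(D)$.
\end{definition}
All cases $(v,0_k)$ lie in $\Lambda$. The set $\Lambda_j=\{(v,U)\in\Lambda\mid\ag(U)\neq j\}$ is $j$-admissible, because an answer to an argument of $j$ never belongs to $j$.

\begin{definition}[Generated Epistemic Kripke Model]
The worlds of $\N^\flat$ are the tuples $(v,U,j,D)$ such that $D$ is $j$-admissible and $(v,U)\in D$. Such a world has valuation $v$. In it, agent $\ag(U)$ sees $U$, agent $j$ sees $D$, and every other agent $k$ sees $0_k$. Two worlds are indistinguishable for an agent iff she sees the same in both.
\end{definition}
If $\N$ is finite, so is $\N^\flat$. Let $U^\flat$ be the set of worlds where $\ag(U)$ sees $U$. It is a state if it is nonempty. For a nonempty $j$-admissible $D$, let $\langle j,D\rangle$ be the state where $j$ sees $D$. Its outgoing edges are exactly
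\begin{equation}\label{equ.edg}
\langle j,D\rangle\ed{w}W^\flat\quad\text{and}\quad\langle j,D\rangle\ed{w}0_k^\flat,\qquad(w,W)\in D,\ k\notin\{j,\ag(W)\}.
\end{equation}

\begin{lemma}\label{lem.win}
If $U^\flat\neq\emptyset$, then $U$ is undefeated at $U^\flat$.
\end{lemma}
\begin{proof}
We show $X\subseteq\Delta(X)$ for the set $X$ of all positions $(U^\flat,U)$. Let $(B,V)$ attack $(U^\flat,U)$. Then $U$ is not blank, so some world $(v,U,j,D)$ lies in $B$, with $U\ed{v}V$. Put $k=\ag(V)$.

If $k=j$, then $B=\langle j,D\rangle$. By admissibility, $V$ has an answer $(w,W)\in D$, and $(W^\flat,W)$ attacks $(B,V)$ by (\ref{equ.edg}).

If $k\neq j$, then $B=0_k^\flat$ and there are at least three agents. Since $(v,U)\in\Lambda=\delta(\Lambda)$, there is an answer $(w,W)\in\Lambda$ to $V$. Choose $l\notin\{k,\ag(W)\}$. The world $(w,W,l,\Lambda_l)$ lies in $0_k^\flat\cap W^\flat$, so again $(W^\flat,W)$ attacks $(B,V)$.\qed
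\end{proof}

\begin{lemma}\label{lem.adm}
For a $j$-state $B$ of any model, let $D(B)$ be the set of cases $(v,U)$ such that $U$ is undefeated at some $C$ with $B\ed{v}C$. Then $D(B)$ is nonempty and $j$-admissible.
\end{lemma}
\begin{proof}
It is nonempty because of the blank arguments. Let $(v,U)\in D(B)$ with witness $C$, and let $U\ed{v}V$. Choose a state $B'$ of $\ag(V)$ with $C\ed{v}B'$, taking $B'=B$ if $\ag(V)=j$. The position $(B',V)$ attacks $(C,U)$, so it has an undefeated attacker. Hence $V$ has an answer in $D(B')$. This shows $D(B)\subseteq\delta_j(D(B))$. It also shows that the union $L$ of the sets $D(B)$, over all states of the model, satisfies $L\subseteq\delta(L)$. Therefore $L\subseteq\Lambda$.\qed
\end{proof}

\begin{proposition}\label{pro.fla}
If $\Und(U)\neq\emptyset$, then $U^\flat\neq\emptyset$ and $\Und(U)=\up U^\flat$.
\end{proposition}
\begin{proof}
Fix a model. Let $Z$ consist of the pairs $(W^\flat,C)$ with $W$ undefeated at $C$, and the pairs $(B,\langle j,D(B)\rangle)$ for all $j$ and all $j$-states $B$. We check that $Z$ is a comparison.

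For a pair of the first kind, let $C\ed{v}B$ with $j=\ag(B)$. Then $(v,W)\in D(B)$, so $W^\flat$ is nonempty and $W^\flat\ed{v}\langle j,D(B)\rangle$, as required.

For a pair of the second kind, use (\ref{equ.edg}). An edge to $W^\flat$ with $(w,W)\in D(B)$ is matched by the definition of $D(B)$. A $w$-edge to $0_k^\flat$ is matched by any $w$-edge from $B$ to a $k$-state, since $0_k$ is undefeated there.

So $\Und(U)\subseteq\up U^\flat$. The converse follows from Lemmata~\ref{lem.win} and~\ref{lem.mon}.\qed
\end{proof}

\section{A Practical Example: Who Leads the Polls?}\label{sec.exa}

In this section there are two agents, Alice and Bob.

\begin{example}\label{exa.pol}
Each of two candidates wants to tell the other to withdraw. Let $p$ say that Bob leads the polls. Alice's argument $U$ is attacked by Bob's argument $V$ if $p$ holds, and attacks it otherwise:
\[U\ed{p}V,\qquad V\ed{\neg p}U.\]
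A set of Alice's cases is admissible for Bob iff it contains $(\neg p,U)$ whenever it contains $(p,U)$. So wherever Alice insists while trailing, Bob must consider it possible that she insists while leading.

The state $U^\flat$ is equivalent to a state with three worlds. Let $p$ hold at $s_1$ and fail at $s_2,s_3$. Alice has the single state $C=\{s_1,s_2,s_3\}$, and Bob has the states $\{s_1,s_2\}$ and $\{s_3\}$. The position $(C,U)$ attacks its only attacker, so it is undefeated. If $U$ is undefeated at $C'$, we obtain $C\preceq C'$ by always matching $p$-edges with $\{s_1,s_2\}$ and $\neg p$-edges with $\{s_3\}$.

Thus Alice needs no knowledge of the polls, only knowledge about Bob's doubts. The two-world model in which neither agent knows whether $p$ gives her strictly more than she needs, since there she also knows that Bob does not know $\neg p$.
\end{example}

\begin{example}
Ordinary recorded conversations are a special case. Suppose that $\K_{i_1}\beta_1,\dots,\K_{i_m}\beta_m$ are publicly announced in turn, with each $\beta_k$ Boolean. Give agent $i_k$ an argument $U_k$ and the other agent an argument $V_k$. Put $U_k\ed{v}V_k$ whenever $v$ falsifies $\beta_k$. Give $V_k$ all outgoing edges of those $U_l$ with $l<k$ and $i_l\neq i_k$, so that $V_k$ is undefeated exactly where all those $U_l$ are.

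There are no cycles, so $U_k$ is undefeated iff $i_k$ knows that $\beta_k$ holds wherever $V_k$ is undefeated. By induction on $k$, a world survives the first $k$ announcements iff $U_1,\dots,U_k$ are undefeated at its states. Let $U$ have all outgoing edges of Alice's $U_k$. If the conversation can take place at all, $U^\flat$ is the least initial knowledge that licenses her part of it.
\end{example}

\begin{example}\label{exa.exp}
A short debate can force a large model. Take distinct valuations $v,x_1,y_1,\dots,x_m,y_m$, arguments $U,W$ of Alice and $V_1,\dots,V_m$ of Bob, and edges $U\ed{v}V_k$, $V_k\ed{x_k}W$ and $V_k\ed{y_k}W$. Then $U$ is undefeated at $C$ iff every $B$ with $C\ed{v}B$ contains, for each $k$, a world with valuation $x_k$ or $y_k$.

Let $Q$ consist of $v$ and exactly one of $x_k,y_k$ for each $k$. Then $U$ is undefeated in the model with worlds $Q$ and universal relations. So a least state $C$ of $\Und(U)$ has an edge $C\ed{v}B$ such that all valuations in $B$ lie in $Q$. Since $U$ is undefeated at $C$, they form exactly $Q$. Hence every least state has at least $2^m$ worlds.
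\end{example}

\section{Least Knowledge vs. Finite Debates: The Duality}\label{sec.dua}

Call a class $\X$ of $i$-states \textit{MSO-definable} if there is an MSO formula $\psi(s)$ in the relations $E(j)$ and $F(p)$ such that, in every model, $\psi$ holds at $s$ iff $[s]_i\in\X$. We want to show that a definable class $\up C_0$ always comes from a finite debate. We shall compress $C_0$ to a finite graph of types, and use trees of arbitrarily large width to show that the compression loses nothing.

A \textit{tree} is a graph that is a rooted tree, with edges directed away from the root, in which every node has a child. We identify a tree with its root. The unravelling $T_C$ of a state $C$ is a tree, and $T_C\approx C$.

Every tree $T$ gives an epistemic model. Its worlds are the edges of $T$, with their labels as valuations, together with the pairs $(v,j)\in\Theta\times I$, with valuation $v$. It has three kinds of states:
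\begin{itemize}
\item For each node $x$, the set $\widehat x$ of edges incident with $x$ is a state of $\ag(x)$.
\item Each singleton $\{(v,j)\}$ is a state of $j$.
\item For each agent $k$, the worlds not yet placed in a $k$-state form a $k$-state $O_k$.
\end{itemize}
In particular, $\widehat T$ is the state of the root.

\begin{lemma}\label{lem.rea}
\begin{enumerate}[(a)]
\item $O_k\preceq C$ for every $k$-state $C$ of any model.
\item $\widehat{T_C}\approx C$ for every state $C$.
\item If $T\preceq_\alpha T'$, then $\widehat T\preceq_\alpha\widehat{T'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $O_k\ed{v}\{(v,j)\}$ for all $v$ and all $j\neq k$. The only edges leaving $\{(v,j)\}$ are $v$-edges to the states $O_k$ with $k\neq j$. So the pairs $(O_k,C)$, together with the pairs $(B,\{(v,j)\})$ where $B$ is a $j$-state containing a world with valuation $v$, form a comparison.

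For (b) and (c), note that a tree edge with label $v$ between $x$ and $x'$, in either direction, gives the edges $\widehat x\ed{v}\widehat{x'}$ and $\widehat x\ed{v}O_k$ for $k\notin\{\ag(x),\ag(x')\}$. All edges leaving $\widehat x$ arise in this way.

(b) For each node $x$ of $T_C$, relate $\widehat x$ in both directions to the state of which $x$ is a copy. An edge of that state is matched by a child of $x$. An edge $\widehat x\ed{v}\widehat{x'}$ is matched because the graph of states is symmetric. An edge $\widehat x\ed{v}O_k$ is matched by any $v$-edge to a $k$-state, by (a). So these pairs, together with $\preceq$, form a comparison.

(c) Let $x,y$ be nodes of equal depth, one from each tree, in either order. Call $(x,y)$ \textit{$\alpha$-matched} if $x\preceq_\alpha y$ and, unless they are roots, their incoming edges have the same label and (parent of $y$, parent of $x$) is $\alpha$-matched. Such a pair is also $\beta$-matched for all $\beta<\alpha$. We show by induction on $\alpha$ that it satisfies $\widehat x\preceq_\alpha\widehat y$.

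Let $\beta<\alpha$, and consider a tree edge with label $v$ between $y$ and $y'$. If $y'$ is the parent of $y$, let $x'$ be the parent of $x$. Otherwise choose $x\ed{v}x'$ with $y'\preceq_\beta x'$. In both cases $(y',x')$ is $\beta$-matched, so $\widehat{y'}\preceq_\beta\widehat{x'}$. Thus $\widehat y\ed{v}\widehat{y'}$ is matched by $\widehat x\ed{v}\widehat{x'}$. The edges $\widehat y\ed{v}O_k$ arising from this tree edge are matched by $\widehat x\ed{v}O_k$, by (a).\qed
\end{proof}

Now fix an MSO-definable class $\X=\up C_0$. The next lemma uses the standard composition method \cite{Shelah75}. To \textit{merge} trees whose roots belong to the same agent is to take their disjoint union and identify the roots.

\begin{lemma}\label{lem.typ}
One can assign to every tree $T$ a type $\tp(T)$ from a finite set so that:
\begin{enumerate}[(a)]
\item $\tp(T)$ determines the agent of the root and whether $\widehat T\in\X$.
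\item $\tp(T)$ is determined by the \emph{profile} $\pf(T)$, which consists of the agent of the root and the set $\{(v,\tp(T'))\mid T\ed{v}T'\}$.
\item Merging a nonempty family of trees of type $\tau$ gives a tree of type $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
View trees as relational structures with a constant for the root. If we identify each edge with its lower end, the model of $T$ consists of the non-root nodes and a fixed finite set, with uniformly first-order definable relations. So a single MSO sentence about $T$, of quantifier rank $r$ say, expresses $\widehat T\in\X$. Let $\equiv_r$ be agreement on MSO sentences of rank at most $r$. It has a finite number $m$ of classes. Let the types be the classes of the equivalence relation generated by $\equiv_r$ and bisimilarity of trees.

Consider two operations on families of trees: attaching them under a new root by edges with given labels, and merging them. Both respect bisimilarity when all components are replaced simultaneously. Both also respect $\equiv_r$, since Ehrenfeucht--Fra\"iss\'e games can be played componentwise. Two trees of the same type are joined by a chain that alternates $\equiv_r$ and bisimilarity. A shortest such chain uses each $\equiv_r$-class in at most one $\equiv_r$-step, so it can be padded to exactly $2m$ steps. As this length is uniform, both operations respect types.

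(a) This holds for $\equiv_r$ by the choice of $r$. Bisimilar trees are $\approx$-equivalent, so for them it follows from Lemma~\ref{lem.rea}(c).

(b) Replace every immediate subtree by a fixed representative of its type. Trees with equal profiles then become bisimilar.

(c) Replace every member of the family by one fixed tree of type $\tau$. The merge is then bisimilar to that tree.\qed
\end{proof}

Let $H$ be the finite graph whose nodes are the types and the profiles of trees. Put $\tau\ed{v}\pi$ if there is $T\ed{v}T'$ with $\tp(T)=\tau$ and $\pf(T')=\pi$. Put $\pi\ed{w}\sigma$ if $(w,\sigma)$ occurs in the profile $\pi$.

\begin{lemma}\label{lem.app}
\begin{enumerate}[(a)]
\item $\tp(T)\preceq T$ for every tree $T$.
\item For every type $\tau$ and every ordinal $\alpha$ there is a tree $T_{\tau,\alpha}$ of type $\tau$ with $T_{\tau,\alpha}\preceq_\alpha\tau$.
\end{enumerate}
\end{lemma}
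\begin{proof}
(a) By the definition of $H$, the pairs $(\tp(T),T)$ and $(T,\pf(T))$ form a comparison.

(b) We use induction on $\alpha$. For $\alpha=0$, take any tree of type $\tau$. Let $\alpha>0$. For each $\beta<\alpha$ and each edge $\tau\ed{v}\pi$, choose a witness $T\ed{v}T'$ for that edge. Replace every immediate subtree of $T'$, of type $\sigma$ say, by $T_{\sigma,\beta}$. This turns $T'$ into a tree $T''$ with the same profile $\pi$. By two applications of Lemma~\ref{lem.typ}(b), the modified $T$ still has type $\tau$. Moreover $\pi\preceq_\beta T''$, since an edge $T''\ed{w}T_{\sigma,\beta}$ is matched by $\pi\ed{w}\sigma$, and $T_{\sigma,\beta}\preceq_\gamma\sigma$ for all $\gamma<\beta$.

Let $T_{\tau,\alpha}$ be the merge of all these modified trees. It has type $\tau$ by Lemma~\ref{lem.typ}(c). For all $\beta<\alpha$ and $\tau\ed{v}\pi$ it has an edge $T_{\tau,\alpha}\ed{v}T''$ with $\pi\preceq_\beta T''$, as required.\qed
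\end{proof}

\begin{theorem}[Duality Theorem]\label{the.dua}
For a nonempty class $\X$ of $i$-states, the following are equivalent.
\begin{enumerate}
\item $\X=\Und(U)$ for an argument $U$ of a finite argument Kripke model.
\item $\X=\up C$ for a finite state $C$.
\item $\X$ is MSO-definable and $\X=\up C$ for a state $C$ of a model of any cardinality.
\end{enumerate}
Moreover, the two generations are mutually inverse: $(C^\sharp)^\flat\approx C$ for every state $C$, and $\Und((U^\flat)^\sharp)=\Und(U)$ whenever $\Und(U)\neq\emptyset$.
\end{theorem}
\begin{proof}
Both generations preserve finiteness. So Propositions~\ref{pro.sha} and~\ref{pro.fla} give the equivalence of 1 and 2, as well as the last sentence.

Assume 1, and hence 2. A set $X$ of positions is coded by finitely many sets of worlds, one union of states for each argument, and $X\subseteq\Delta(X)$ is a first-order condition on these sets. So $\Und(U)$ is MSO-definable, and 3 holds.

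Assume 3, with $\X=\up C_0$. Let $H$ be as above, and let $\tau=\tp(T_{C_0})$. We claim that $\X=\up\tau$. Since $\tau\preceq T_{C_0}\approx C_0$, we have $\X\subseteq\up\tau$. Conversely, let $\tau\preceq C$, and let $\alpha$ be any ordinal. We have $\widehat{T_{C_0}}\in\X$ by Lemma~\ref{lem.rea}(b), so $\widehat{T_{\tau,\alpha}}\in\X$ by Lemma~\ref{lem.typ}(a). Also $T_{\tau,\alpha}\preceq_\alpha\tau\preceq C\approx T_C$. Therefore, by Lemma~\ref{lem.rea},
\[C_0\ \preceq\ \widehat{T_{\tau,\alpha}}\ \preceq_\alpha\ \widehat{T_C}\ \approx\ C.\]
As $\alpha$ was arbitrary, $C_0\preceq C$, which proves the claim. By Proposition~\ref{pro.sha}, $\X=\Und(\tau^\sharp)$, and $H^\sharp$ is finite. So 1 holds.\qed
\end{proof}

The graph $H$ is not symmetric, so it is not itself an epistemic model. The finite state equivalent to $C_0$ is $(\tau^\sharp)^\flat$. Thus the implication from 3 to 2, which mentions only knowledge, is proved by passing through argumentation.

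\section{Quadratic vs. Transfinite: The Depth of a Debate}\label{sec.dep}

Fix a finite $\N$ with $n$ arguments, blank ones included. For $\eta\in\{\mu,\nu\}$, the \textit{$\eta$-fixed point} of a monotone map is the least one if $\eta=\mu$ and the greatest one if $\eta=\nu$. Accordingly, \textit{$\mu$-accepted} means grounded and \textit{$\nu$-accepted} means undefeated. Let $\Lambda^\eta$ be the $\eta$-fixed point of $\delta$. For $L\subseteq\Lambda^\eta$, let $D^\eta_j[L]$ be the $\eta$-fixed point of $D\mapsto L\cap\delta_j(D)$.

The stages of the grounded iteration are $\Gr_\alpha=\bigcup_{\beta<\alpha}\Delta(\Gr_\beta)$. For finite $m$, the condition $([s]_{\ag(U)},U)\in\Gr_m$ is expressed by an epistemic formula $\phi^U_m$ of modal depth at most $2m$. Indeed, if $\chi_v$ describes the valuation $v$, we can take $\phi_0^U=\bot$ and
\[\phi^U_{m+1}=\K_{\ag(U)}\bigwedge_{U\ed{v}V}\Bigl(\chi_v\to\neg\K_{\ag(V)}\bigwedge_{V\ed{w}W}(\chi_w\to\neg\phi^W_m)\Bigr).\]

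We first extend the two halves of Section~\ref{sec.a2k} to grounded acceptance.

\begin{lemma}\label{lem.ext}
For a $j$-state $B$, let $D^\eta(B)$ be the set of cases $(v,U)$ such that $U$ is $\eta$-accepted at some $C$ with $B\ed{v}C$. Then $D^\eta(B)\subseteq\Lambda^\eta$. If $D^\eta(B)\subseteq L$, then $D^\eta(B)\subseteq D^\eta_j[L]$.
\end{lemma}
\begin{proof}
For $\eta=\nu$, this follows from Lemma~\ref{lem.adm}. For $\eta=\mu$, repeat the proof of that lemma. The attacker of $(B',V)$ can now be chosen from an earlier stage than $(C,U)$. So both inclusions follow by induction on the first stage that contains $(C,U)$.\qed
\end{proof}

Given $\eta$ and a set $\CC$ of states, call a state $C$ \textit{$U$-low} if $U$ is $\eta$-accepted at $C$, and $C\preceq C'$ for every $C'\in\CC$ at which $U$ is $\eta$-accepted.

\begin{lemma}\label{lem.low}
Let $\CC$ be a set of states, let $L\subseteq\Lambda^\eta$, and let $D=D^\eta_j[L]$ be nonempty. Then there is a $j$-state $B$ such that:
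\begin{enumerate}[(a)]
\item For each $(w,W)\in D$ there is a $w$-edge from $B$ to a $W$-low state.
\item For each edge $B\ed{w}C$ there is $(w,W)\in D$ such that $C$ is $W$-low or $0_{\ag(C)}$-low.
\end{enumerate}
In particular, a $U$-low state exists whenever $\Lambda^\eta$ contains a case $(v,U)$.
\end{lemma}
\begin{proof}
For $\eta=\nu$, take $B=\langle j,D\rangle$, and use (\ref{equ.edg}), Lemma~\ref{lem.win} and Proposition~\ref{pro.fla}.

For $\eta=\mu$, choose an infinite ordinal $\alpha$ such that $\Gr_\alpha$ contains every grounded position whose state is in $\CC$. Define an infinite model $\N'$ with new blank arguments and with copies $U_\gamma$ and $\overline U_\gamma$ of each $U$, for $\gamma<\alpha+\omega$. Its edges are
\[U_\gamma\ed{v}\overline V_\gamma\ \text{ if }U\ed{v}V,\qquad\overline V_\gamma\ed{w}W_\beta\ \text{ if }V\ed{w}W\text{ and }\beta<\gamma.\]
By induction on $\gamma$, the argument $U_\gamma$ is undefeated at $C$ iff $(C,U)\in\Delta(\Gr_\gamma)$. Apply Section~\ref{sec.a2k} to $\N'$. It shows that $U_\gamma^\flat$ is $U$-low if it is nonempty and $\gamma\geq\alpha$, and that the state of the new blank argument of $k$ is $0_k$-low.

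The cases $(v,U_\gamma)$ with $(v,U)\in\delta^{m+1}(\emptyset)$ for some finite $m\leq\gamma$ form a set that is contained in its own $\delta$-image in $\N'$. Since $\N$ is finite, $\Lambda^\mu$ is reached in finitely many steps. So the set $\Lambda$ of $\N'$ contains $(v,U_\gamma)$ for all $(v,U)\in\Lambda^\mu$ and $\gamma\geq\alpha$. Write $\Psi$ for the map $D\mapsto L\cap\delta_j(D)$ of $\N$. Then
\[D'=\{(v,U_{\alpha+m})\mid m<\omega,\ (v,U)\in\Psi^{m+1}(\emptyset)\}\]
is $j$-admissible in $\N'$, and erasing its subscripts gives $D$. By (\ref{equ.edg}), $B=\langle j,D'\rangle$ has the required properties.

For the last claim, take $L=\Lambda^\eta$ and $j\neq\ag(U)$. Answers to arguments of $j$ do not belong to $j$, so $D^\eta_j[L]$ contains every case of $\Lambda^\eta$ that does not belong to $j$.\qed
\end{proof}

The key step is that one round of reasoning, in all epistemic models at once, can be carried out on pairs of arguments. Below, a \textit{pair} is a pair of arguments of the same agent. For a monotone class $X$, let
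\[R^\eta(X)=\{(U,W)\mid(C,W)\in X\text{ for all states }C\text{ at which }U\text{ is }\eta\text{-accepted}\}.\]
For a set $R$ of pairs and an argument $V$, let $L(R,V)$ be the set of cases $(w,U')\in\Lambda^\eta$ for which there is \textit{no} $V\ed{w}W'$ with $(U',W')\in R$ or $(0_{\ag(W')},W')\in R$. Put
\[\Phi^\eta(R)=\bigl\{(U,W)\mid(v,U)\notin D^\eta_{\ag(V)}[L(R,V)]\text{ whenever }W\ed{v}V\bigr\}.\]
The map $\Phi^\eta$ is monotone. It is computable in time polynomial in $n$ and $|\Theta|$, since there are only $n|\Theta|$ cases.

\begin{lemma}\label{lem.tra}
\begin{enumerate}[(a)]
\item $(U,W)\in R^\eta(\emptyset)$ iff $\Lambda^\eta$ contains no case $(v,U)$.
\item $R^\eta$ commutes with intersections, and with unions of nonempty set-indexed families of monotone classes.
\item $R^\eta(\Delta(X))=\Phi^\eta(R^\eta(X))$ for every monotone $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
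(a) This follows from Lemmata~\ref{lem.ext} and~\ref{lem.low}.

(b) Only one inclusion, for unions, needs proof. Suppose that $(U,W)\notin R^\eta(X_l)$ for all $l$. Let $\CC$ contain a counterexample for each $l$. A $U$-low state exists by Lemmata~\ref{lem.ext} and~\ref{lem.low}, and by monotonicity it is a counterexample for all $l$ at once.

(c) Put $R=R^\eta(X)$. Let $(U,W)\in\Phi^\eta(R)$, let $U$ be $\eta$-accepted at $C$, and let $(B,V)$ attack $(C,W)$ through $v$. The case $(v,U)$ lies in $D^\eta(B)$ but not in $D^\eta_{\ag(V)}[L(R,V)]$. By Lemma~\ref{lem.ext}, some $(w,U')\in D^\eta(B)$ lies in $\Lambda^\eta\setminus L(R,V)$. So there is $V\ed{w}W'$ with $(U',W')\in R$ or $(0_{\ag(W')},W')\in R$. In either case there is $B\ed{w}C'$ with $(C',W')\in X$, and this position attacks $(B,V)$. Hence $(C,W)\in\Delta(X)$.

Conversely, suppose that $W\ed{v}V$ and $(v,U)\in D^\eta_{\ag(V)}[L(R,V)]$. Let $\CC$ contain a counterexample for every pair outside $R$. By monotonicity, if $C'$ is $U'$-low and $(C',W')\in X$, then $(U',W')\in R$. Take $B$ from Lemma~\ref{lem.low}. By part (b) of that lemma and the definition of $L(R,V)$, no member of $X$ attacks $(B,V)$. By part (a), $(B,V)$ attacks $(C,W)$ for some $U$-low $C$. So $(U,W)\notin R^\eta(\Delta(X))$.\qed
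\end{proof}

The sets $R^\eta(\Gr_m)$ increase with $m$, have at most $n^2$ elements, and arise by iterating $\Phi^\eta$. So they are constant from $m=n^2$ on. Lemma~\ref{lem.tra} carries this through all successor and limit stages:
\begin{equation}\label{equ.sta}
R^\eta(\Gr_\alpha)=R^\eta(\Gr_{n^2})\qquad\text{for every ordinal }\alpha\geq n^2.
\end{equation}
This set is computable in polynomial time.

\begin{theorem}[Tractability Theorem]\label{the.pol}
Given a finite $\N$, arguments $U,W$ of the same agent, and $\eta,\eta'\in\{\mu,\nu\}$, one can decide in time polynomial in $n$ and $|\Theta|$ whether $W$ is $\eta'$-accepted at every state at which $U$ is $\eta$-accepted.
\end{theorem}
\begin{proof}
Let $\eta'=\nu$. By Lemma~\ref{lem.tra}, $R^\eta$ maps the descending iteration of $\Delta$ to that of $\Phi^\eta$. So we test whether $(U,W)$ is in the greatest fixed point of $\Phi^\eta$.

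Let $\eta=\nu$ and $\eta'=\mu$. By Proposition~\ref{pro.fla} and Lemma~\ref{lem.mon}, the entailment holds iff $\Und(U)$ is empty or $(U^\flat,W)$ lies in some $\Gr_\alpha$. This holds iff $(U,W)$ lies in some $R^\nu(\Gr_\alpha)$, which we test by (\ref{equ.sta}).

Let $\eta=\eta'=\mu$. By (\ref{equ.neu}), the entailment fails iff, for some $W\ed{v}V$, there is an edge $C\ed{v}B$ with $U$ grounded at $C$ and $V$ undefeated at $B$. For each such $v$ and $V$, add an argument $Y$ of $\ag(V)$ whose only edge is $Y\ed{v}U$. By (\ref{equ.neu}) again, $Y$ is undefeated at $B$ iff $U$ is grounded at no $C$ with $B\ed{v}C$. So we test whether $\Und(V)\subseteq\Und(Y)$, which is the first case.\qed
\end{proof}

The algorithm never builds the least model, which by Example~\ref{exa.exp} would be too large.

\begin{theorem}[Gap Theorem]\label{the.gap}
Let $U$ be an argument of a finite $\N$ with $n$ arguments, blank ones included. Exactly one of the following holds, and one can decide which in time polynomial in $n$ and $|\Theta|$.
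\begin{enumerate}
\item At every state $C$ where $U$ is grounded, $(C,U)\in\Gr_{n^2}$. So groundedness of $U$ is expressed by an epistemic formula of modal depth at most $2n^2$.
\item For every ordinal $\alpha$ there is a state $C$ where $U$ is grounded but $(C,U)\notin\Gr_\alpha$. No epistemic formula expresses groundedness of $U$.
\end{enumerate}
\end{theorem}
\begin{proof}
Case 1 says that $(U,U)\in R^\mu(\Gr_{n^2})$. If this fails, (\ref{equ.sta}) gives the first sentence of case 2.

The last sentence follows by the usual compactness argument (cf.\ \cite{Barwise78}). Suppose that $\phi$ expresses groundedness of $U$. Then $\{\phi\}\cup\{\neg\phi^U_m\mid m<\omega\}$ is finitely satisfiable, so it holds at a world of an $\omega$-saturated model. In that model, let $(C,W)\notin\Gr_\omega$. For each $m$, some attacker of $(C,W)$ is not attacked by $\Gr_m$. Since $\N$ is finite and the stages increase, a single edge $W\ed{v}V$ serves for all $m$. By saturation, so does a single world of $C$. Hence $(C,W)\notin\Delta(\Gr_\omega)$. So $\Gr_\omega$ is the least fixed point in this model, which contradicts the choice of the world.\qed
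\end{proof}

\begin{remark}
Example~\ref{exa.pol} already falls under case 2. The pair $(0_a,U)$ lies in no $R^\mu(\Gr_m)$, as the model with a single $p$-world shows. If neither $(0_a,U)$ nor $(U,U)$ is in $R$, then $D^\mu_b[L(R,V)]$ contains $(\neg p,U)$ and hence $(p,U)$, so $(U,U)\notin\Phi^\mu(R)$. Since $(U,U)\notin R^\mu(\emptyset)$, this pair never appears.

Dialogues of transfinite length were studied by Parikh \cite{Parikh92}, and Otto \cite{Otto99} decides in exponential time whether a formula of the modal $\mu$-calculus is equivalent to a modal formula. For debates over \Sfive{} models, Theorem~\ref{the.gap} gives a polynomial test and excludes every bound between the quadratic one and none.
\end{remark}

\section{Further Discussion}\label{sec.dis}

\subsection{Self-Attack}

The assumption that no agent attacks her own arguments cannot simply be dropped. Allow such attacks, with $C\ed{v}C$ for every valuation $v$ occurring in $C$. Let $W_1$ and $W_2$ be arguments of $a$ that express $\K_ap$ and $\K_a\neg p$. Let both attack her argument $V$, and let $V$ attack her argument $U$, at all valuations. Then $U$ expresses $\K_ap\lor\K_a\neg p$, the dishonest formula of \cite{Halpern85}. A state below all states satisfying it would contain both a $p$-world and a $\neg p$-world. So there is no least one.

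\subsection{Definability}

Definability cannot be dropped from Theorem~\ref{the.dua} either. Take two agents and at least three valuations. Consider one-way infinite paths of states in which consecutive edges have different labels. Each state has at most one edge with a given label, so equivalent states have equivalent successors. Hence different label sequences give inequivalent initial states. There are continuum many such sequences, but only countably many finite states up to isomorphism.

\subsection{Knowledge without Power}

Our duality holds up to $\approx$, which is coarser than bisimilarity. Let Alice have the states $\{s,t\},\{u\}$ and Bob the states $\{s\},\{t,u\}$, with $p$ false only at $u$. Then $\{s,t\}$ is equivalent to Alice's state in the model with a single $p$-world, although $\K_a\K_bp$ holds only in the latter. She must be ready for a well informed Bob in both models, so learning that he is well informed gains her nothing.

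\section{Concluding Remarks}\label{sec.con}

For debates in which attacks depend on the facts and nobody attacks herself, knowledge and power determine each other up to $\approx$. Every argument of a finite debate that can be upheld at all has a finite least state of knowledge, every finite state has a hardest argument, and MSO specifies no least states beyond these. This gives the generation of epistemic models from debates, proposed in \cite{Wang22}, a criterion of correctness: the generated model credits the speaker with exactly the power that her argument requires.

Two questions remain open. The implication from 3 to 1 in Theorem~\ref{the.dua} uses models of unbounded cardinality, and we do not know whether it holds when the class is only assumed to be MSO-definable among countable models. We also do not know whether the bound $n^2$ in Theorem~\ref{the.gap} can be made linear.

\end{document}
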